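# The Exact Complexity of Block Coordinate Descent with Extrapolation for Multiconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much extrapolation accelerates the block prox-linear method of Xu and Yin on nonconvex problems that are convex in each block. Accuracy is measured by the Nash gap, the largest decrease that one block can achieve alone within a fixed radius. Without extrapolation, or with weights bounded away from one, reaching gap $\varepsilon$ can take $\Omega(\varepsilon^{-2})$ sweeps. For two blocks, we show that weights near one reduce this to $O(\varepsilon^{-7/4})$ for averaged iterates, and that no prescribed sequence of weights does better. For three or more blocks in cyclic order, no prescribed sequence improves on $\varepsilon^{-2}$, and Nesterov's weights can take $\exp(\Omega(\varepsilon^{-2}))$ sweeps. Reversing the order in every other sweep restores acceleration: with the best constant parameters, the complexity is $\Theta(\varepsilon^{-11/6})$, independently of the number of blocks. The upper bounds allow constraints and nonsmooth regularizers. They need neither the Kurdyka–Łojasiewicz inequality nor second derivatives.

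**Key words.** block multiconvex, block coordinate descent, extrapolation, Nash equilibrium, worst-case complexity, nonnegative matrix and tensor factorization

**AMS subject classifications.** 65K05, 90C26, 90C60

## 1. Introduction

We study the problem

$$\min_x\; F(x)= f(x_1,\dots,x_s)+\sum_{i=1}^s r_i(x_i),\tag{1.1}$$

where each $r_i$ is convex and may encode constraints, and $f$ is smooth and convex in each block $x_i\in\mathbb R^{n_i}$, but not necessarily jointly convex.

Xu and Yin [14] proposed taking one extrapolated proximal gradient step in each block in turn. Let $f_i^k$ denote $f$ as a function of block $i$, with the other blocks frozen at the values they have when block $i$ is visited in sweep $k$. The update is

$$\begin{aligned}\hat x_i^k&=x_i^{k-1}+\omega_i^k(x_i^{k-1}-x_i^{k-2}),\\ x_i^k&=\operatorname*{argmin}_u\ \langle\nabla f_i^k(\hat x_i^k),u\rangle+\tfrac12L_i^k\|u-\hat x_i^k\|^2+r_i(u).\end{aligned}\tag{1.2}$$

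> **Algorithm 1.** Set $x^{-1}=x^0$. In sweep $k=1,2,\dots$, apply (1.2) once to every block, in one of two orders.
>
> *Cyclic:* always $1,\dots,s$, as in [14].
>
> *Symmetric:* $1,\dots,s$ for odd $k$, and $s,\dots,1$ for even $k$.

Xu and Yin reported that extrapolation speeds the method up considerably. They proved convergence when, for some $\delta<1$,

$$0\le\omega_i^k\le\delta\sqrt{L_i^{k-1}/L_i^k}\qquad(L_i^0:=L_i^1).\tag{1.3}$$

Their rates rest on the Kurdyka–Łojasiewicz (KL) inequality and on a safeguard that repeats a sweep with zero weights if $F$ fails to decrease. These rates are the same with and without extrapolation.

The method without extrapolation is now usually called PALM [3]. Its inertial variants [8, 9, 12, 15] are also faster in experiments, but to our knowledge none has a better proved order of complexity on (1.1). Hertrich and Steidl [7] note the absence of such a proof. Pock and Sabach [12] report very good results with the weights $(k-1)/(k+2)$, which their theory does not cover.

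KL rates cannot improve in general. For example, take $f=\frac12(x_1-x_2)^2$, $r_1=x_1^4$, $r_2=0$, and $L_i^k=1$. The iterates then do not depend on the weights, and they converge at the KL rate $k^{-1/2}$. We therefore measure progress toward the solution concept of [14], the Nash point. Fix $R>0$, write $x_{-i}$ for the blocks other than $x_i$, and define the *Nash gap*

$$G(x)=\max_i\ \sup_{\|u-x_i\|\le R}\ \big[F(x)-F(u,x_{-i})\big].$$

By block convexity, $G$ vanishes exactly at Nash points. If every $\operatorname{dom}r_i$ has diameter at most $R$, then $G(x)\le\varepsilon$ is the usual definition of an $\varepsilon$-equilibrium. The standard bound for gradient dynamics in potential games is $O(\varepsilon^{-2})$; see, e.g., [1].

**1.1. Contributions.** We obtain the following worst-case numbers of sweeps for producing an average of iterates with $G\le\varepsilon$. Weights are called *prescribed* if they lie in $[0,1]$, are common to all blocks, and are fixed before the run. They may depend on $\varepsilon$ and include scheduled restarts.

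| Blocks and order | Parameters | Sweeps | Proved in |
|---|---|---|---|
| $s\ge2$, cyclic | (1.3) with fixed $\delta$, including PALM | $\Omega(\varepsilon^{-2})$ | Theorem 3.1 |
| $s=2$, cyclic | best prescribed weights | $\Theta(\varepsilon^{-7/4})$ | Theorems 2.3, 3.2 |
| $s\ge3$, cyclic | best prescribed weights | $\Theta(\varepsilon^{-2})$ | Remark 2.1, Theorem 3.3 |
| $s\ge3$, cyclic | weights $(k-1)/(k+2)$ | $\exp(\Omega(\varepsilon^{-2}))$ | Theorem 3.3 |
| $s\ge3$, symmetric | best constant weight and step | $\Theta(\varepsilon^{-11/6})$ | Theorems 2.4, 3.4 |

Several of the ideas have precedents. Averaging over a window in which gradients cancel is used in [6, 10]. There the exponent $7/4$ concerns the gradient norm and requires a Lipschitz Hessian; with only a Lipschitz gradient, that norm cannot be reduced faster than by gradient descent [4]. Prescribing the iterates and then interpolating a function follows [5]. The chain in Theorem 3.1 is in the spirit of [4], and the failure for three blocks recalls Powell's example [13].

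Our lower bounds concern Algorithm 1, not all first-order methods. A nested scheme can solve block subproblems by FISTA [2] and accept only improvements of order $\varepsilon$. By the usual potential argument [11], it needs $O(s\varepsilon^{-3/2})$ block gradients. Our results thus also quantify the cost of taking only one step per visit.

**1.2. Applications.** Nonnegative matrix factorization, dictionary learning, and factored matrix recovery have two blocks. Factorization and completion of an $N$-way tensor in CP form have $N$ blocks. For nonnegative matrix factorization, our analysis also covers the variable steps and weights used in [14].

**1.3. Organization.** Section 2 proves the upper bounds, and section 3 gives the lower bounds. Section 4 treats factorization, and section 5 concludes. Two longer proofs are in Appendix A.

## 2. Convergence analysis

We make two assumptions.

*Assumption 1.* The function $f$ is differentiable, each $r_i$ is proper, closed, and convex, and $F(x^0)-\inf F\le\Delta<\infty$.

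*Assumption 2.* For every $x\in\operatorname{dom}F$ and every $i$, the function $f(\cdot,x_{-i})$ is convex on $\mathbb R^{n_i}$ with $L$-Lipschitz gradient. On $\operatorname{dom}F$, the gradient $\nabla f$ is $M$-Lipschitz, where $M\ge L$.

Throughout, $F_i^k=f_i^k+r_i$ and

$$d^k=x^k-x^{k-1},\quad a^k=x^k-\hat x^k,\quad q_i^k=L_i^ka_i^k,\quad D_i^k=F_i^k(x_i^{k-1})-F_i^k(x_i^k).$$

Thus $a_i^k=d_i^k-\omega_i^kd_i^{k-1}$ and $\sum_iD_i^k=F(x^{k-1})-F(x^k)$.

**2.1. Preliminary results.** The first lemma is [14, Lemmas 2.1 and 2.2] with one additional term retained.

**Lemma 2.1.** *Let $\nabla f_i^k$ have a Lipschitz constant $\tilde L_i^k\le L_i^k$. Then, for every $u$,*

$$F_i^k(x_i^k)-F_i^k(u)\le\langle q_i^k,u-x_i^k\rangle+\tfrac12\tilde L_i^k\|a_i^k\|^2,\tag{2.1}$$

$$2D_i^k\ge L_i^k\|d_i^k\|^2-L_i^k(\omega_i^k)^2\|d_i^{k-1}\|^2+(L_i^k-\tilde L_i^k)\|a_i^k\|^2.\tag{2.2}$$

*If (1.3) holds, then $F(x^k)\le F(x^0)$ for all $k$, and*

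$$\sum_{k\ge1}\sum_i\Big[\big(L_i^k-(\omega_i^{k+1})^2L_i^{k+1}\big)\|d_i^k\|^2+(L_i^k-\tilde L_i^k)\|a_i^k\|^2\Big]\le2\Delta.\tag{2.3}$$

*The coefficient of $\|d_i^k\|^2$ in (2.3) is at least $(1-\delta)L_i^k$.*

*Proof.* Let $g=\nabla f_i^k(\hat x_i^k)$. Optimality in (1.2) gives $r_i(x_i^k)-r_i(u)\le\langle g+q_i^k,u-x_i^k\rangle$. Convexity and smoothness at $\hat x_i^k$ give

$$f_i^k(x_i^k)-f_i^k(u)\le\langle g,x_i^k-u\rangle+\tfrac12\tilde L_i^k\|a_i^k\|^2.$$

Adding these proves (2.1). Taking $u=x_i^{k-1}$ and expanding $\|d_i^k-a_i^k\|^2$ gives (2.2). Summing (2.2), with $d^0=0$, gives the rest. ∎

The next lemma is the key estimate. Fix an integer $h\ge1$ and numbers $\theta_i\in[0,1]$. For $j\ge0$, let $\operatorname{av}$ denote the average over $k=j+1,\dots,j+h$. Let $y^{k,i}$ be the frozen blocks in $f_i^k$, and set

$$z_i^k=x_i^k-\theta_id_i^k,\qquad \bar x^j=\operatorname{av}z^k,\qquad e_j=\max_i\|\operatorname{av}y^{k,i}-\bar x^j_{-i}\|.$$

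The quantity $e_j$ measures how far the averages seen by different blocks are from one common point.

**Lemma 2.2** (gap at a window average). *Under the hypotheses of Lemma 2.1, including (1.3), put $\rho_j^2=h^2\operatorname{av}\|d^k\|^2$ and $E_j=\frac12\sum_iL_i^j\|d_i^j\|^2$. Then*

$$\begin{aligned}G(\bar x^j)\le{}&M\rho_j^2+\rho_j\operatorname{av}\|q^k\|+\tfrac12\operatorname{av}\big(\|q^k\|\|a^k\|\big)+R\|\operatorname{av}q^k\|\\&+MRe_j+\frac{F(x^j)-F(x^{j+h})+E_j}{h}.\end{aligned}\tag{2.4}$$

*Proof.* The product over $i$ of the sets $\operatorname{conv}\{x_i^j,\dots,x_i^{j+h}\}$ has squared diameter at most $\sum_i(h\operatorname{av}\|d_i^k\|)^2\le\rho_j^2$.

Write $\bar x=\bar x^j$. Fix $i$ and $u\in\operatorname{dom}r_i$ with $\|u-\bar x_i\|\le R$. By convexity, $F_i^k(z_i^k)\le F_i^k(x_i^k)+\theta_iD_i^k$. Hence (2.1) gives

$$F_i^k(z_i^k)-F_i^k(u)\le\theta_iD_i^k+\langle q_i^k,u-\bar x_i\rangle+\rho_j\|q^k\|+\tfrac12\|q^k\|\|a^k\|.\tag{2.5}$$

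We average both sides. For points of $\operatorname{dom}F$ within distance $\rho_j$ of their mean, the mean of $f$ and the value of $f$ at the mean differ by at most $M\rho_j^2/2$. Apply this to the points $(z_i^k,y^{k,i})$ and to the points $(u,y^{k,i})$, and apply Jensen's inequality to $r_i$. With $\bar y=\operatorname{av}y^{k,i}$, the averaged left side of (2.5) is at least

$$f(\bar x_i,\bar y)-f(u,\bar y)+r_i(\bar x_i)-r_i(u)-M\rho_j^2.$$

Integrating $\nabla_if$ from $u$ to $\bar x_i$ shows that replacing $\bar y$ by $\bar x_{-i}$ changes this expression by at most $MRe_j$.

Finally, (2.2) and (1.3) show that each number $h\operatorname{av}D_i^k+\frac12L_i^j\|d_i^j\|^2$ is nonnegative. Their sum over $i$ is $F(x^j)-F(x^{j+h})+E_j$, which therefore bounds $\theta_ih\operatorname{av}D_i^k$. ∎

**2.2. Accelerated rates.** Let

$$\bar G_K=\frac1K\sum_{j=0}^{K-1}G(\bar x^j).$$

This is the expected gap of a randomly chosen window average, and it involves $K+h-1$ sweeps. Put $v^2=K^{-1}\sum_k\|d^k\|^2$ and $\alpha^2=K^{-1}\sum_k\|a^k\|^2$, and let $\bar e$ be the mean of $e_0,\dots,e_{K-1}$.

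Suppose that $L_i^k=\Lambda\ge L$ and $\omega_i^k=1-1/h$. Then (2.3) gives

$$v^2\le\frac{2h\Delta}{\Lambda K},\qquad(\Lambda-L)\alpha^2\le\frac{2\Delta}K.\tag{2.6}$$

The gain from extrapolation comes from the telescoping identity

$$\operatorname{av}q^k=\frac\Lambda h\big(d^{j+h}-d^j+\operatorname{av}d^{k-1}\big).$$

For each fixed $l$, the means over $j$ of $\|d^{j+l}\|^2$ and $\|a^{j+l}\|^2$ are at most $v^2$ and $\alpha^2$. Also, $\sum_{j<K}(F(x^j)-F(x^{j+h}))\le h\Delta$. Averaging (2.4) and using Cauchy–Schwarz therefore yields

$$\bar G_K\le Mh^2v^2+\Lambda hv\alpha+\frac\Lambda2\alpha^2+\frac{3\Lambda Rv}h+MR\bar e+\frac{2\Delta}K.\tag{2.7}$$

**Theorem 2.3** (two blocks). *Let $s=2$. Use the cyclic order, $L_i^k=L$, $\omega_i^k=1-1/h$, and $\theta=(0,1)$. Then*

$$\bar G_K\le\frac{12Mh^3\Delta}{LK}+5R\sqrt{\frac{L\Delta}{hK}}.\tag{2.8}$$

*If $\varepsilon\le\min\{\Delta,L^2R^2/M\}$ and $h=\lceil(L^2R^2/(M\varepsilon))^{1/4}\rceil$, then $\bar G_K\le\varepsilon$ after*

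$$O\big(\Delta L^{1/2}M^{1/4}R^{3/2}\varepsilon^{-7/4}\big)$$

*sweeps.*

*Proof.* Block 1 sees $x_2^{k-1}=z_2^k$, and block 2 sees $x_1^k=z_1^k$. Thus $\bar e=0$. Since $\alpha\le2v$, the first three terms of (2.7) total at most $5Mh^2v^2$. Now (2.6) gives (2.8), and substituting $h$ gives the last claim. ∎

For more blocks, the averages seen by different blocks need not agree. Alternating the order cancels their leading discrepancy.

**Theorem 2.4** (any number of blocks). *Let $h\ge4$ be even. Use the symmetric order, $L_i^k=M\sqrt h$, $\omega_i^k=1-1/h$, and $\theta_i=1/2$. Then*

$$\bar G_K\le\frac{3h^{5/2}\Delta}K+\frac{6R}{h^{1/4}}\sqrt{\frac{M\Delta}K}.$$

*If $\varepsilon\le\min\{\Delta,MR^2\}$ and $h$ is of order $(MR^2/\varepsilon)^{1/3}$, then $\bar G_K\le\varepsilon$ after $O\big(\Delta(MR^2)^{5/6}\varepsilon^{-11/6}\big)$ sweeps.*

*Proof.* Block $i$ sees block $l$ at $z_l^k\pm(-1)^kd_l^k/2$, where the sign depends only on $i$ and $l$. Pairing consecutive terms gives

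$$e_j\le\tfrac12\|\operatorname{av}(-1)^kd^k\|\le\tfrac12\operatorname{av}\|d^k-d^{k-1}\|\le\tfrac12\operatorname{av}\big(\|a^k\|+\|d^{k-1}\|/h\big).$$

Let $\Lambda=M\sqrt h\ge2L$ and $\sigma=\sqrt{\Delta/(\Lambda K)}$. By (2.6), $v\le\sqrt{2h}\,\sigma$ and $\alpha\le2\sigma$, so $\bar e\le3\sigma/2$. Then (2.7) gives

$$\bar G_K\le\big(2h^{5/2}+2\sqrt2\,h^{3/2}+4\big)\frac\Delta K+\big(3\sqrt2+\tfrac32\big)MR\sigma,$$

which implies both claims. ∎

*Remark 2.1.* Taking $h$ of order $K^{1/7}$ in Theorem 2.3 gives $\bar G_K=O(K^{-4/7})$. Taking $h$ of order $K^{2/11}$ in Theorem 2.4 gives $O(K^{-6/11})$. Neither choice requires knowing $R$ or $\Delta$. For PALM with any $s$, take $h=1$, $\Lambda=L$, and $\theta=0$. Then $\bar e\le v$, and (2.7) gives $O(K^{-1/2})$.

## 3. Lower bounds

We now show that the three exponents in Remark 2.1 are exact. Call an instance *standard* if $x^0=0$, $R=1$, and Assumptions 1 and 2 hold with $L=\Delta=1$ and $M=2$. Let $\mathcal H_K$ be the set of points whose $i$th block lies in $\operatorname{conv}\{x_i^0,\dots,x_i^K\}$ for every $i$. Our bounds hold on all of $\mathcal H_K$, so they cover every rule for averaging the iterates.

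The instances may depend on $K$ and on the parameters of the method. Unused blocks can be added freely. Adding to each block a decoupled coordinate $t$ with cost $t^2/2$ makes $1$ its exact Lipschitz constant. The letters $c$ and $C$ denote positive absolute constants.

**3.1. Weights bounded away from one.** The first bound matches the second term of (2.8). Its domains are small enough that $G$ is the unrestricted Nash gap.

**Theorem 3.1.** *For every $K\ge1$ and $\delta\in[0,1)$, there is a standard two-block instance, with block domains of diameter at most $1$, having the following property. Every cyclic run with $L_i^k\ge1$ and (1.3), even with adaptively chosen parameters, satisfies $G\ge c\sqrt{(1-\delta)/K}$ on $\mathcal H_K$.*

*Proof.* Let $T=\lceil12\sqrt{K/(1-\delta)}\rceil$. Take $w\in\mathbb R_+^T$ with $\|w\|_1\le1$, and $u,y,z\in[0,1]^T$. With $z_0=1$ and $z_{T+1}=0$, define

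$$\Phi=\sum_{p=1}^T\Big[w_p(z_{p-1}-2z_p)+y_p(w_p-\tfrac12)+u_p(y_p+6z_p)+z_{p+1}(u_p-1)\Big].$$

Let $f=-\Phi/(40T)$, with blocks $\frac12(w,u/\sqrt T)$ and $(y,z)/(2\sqrt T)$, and let the $r_i$ be indicator functions. The bilinear part of $\Phi$ has norm at most $9$, and $\Phi\le9T$. The instance is therefore standard, with $F(0)-\inf F\le1/4$.

We first show that $G>1/(1000T)$ whenever $z_T=0$. Otherwise no block can increase $\Phi$ by more than $e=1/25$. Raising one variable to $1$ then gives, for every $p$,

$$(1-u_p)(y_p+6z_p+z_{p+1})\le e,\quad(1-z_p)(6u_p-3)\le e,\quad(1-y_p)(w_p-\tfrac12)\le e.\tag{3.1}$$

Thus $\max\{y_p,z_p,z_{p+1}\}\ge4e$ implies $u_p\ge3/4$, and hence $z_p\ge1-e$. Let $p$ be the first index with $z_p<1-e$. By induction, $y_l,z_l<4e$ for all $l\ge p$.

The coefficient of $w_l$ in $\Phi$ is $z_{l-1}-2z_l+y_l$. It is at least $1-9e$ for $l=p$, and at most $8e$ otherwise. Moving $w$ to the $p$th unit vector gains at least $(1-w_p)(1-17e)$, so $w_p\ge7/8$. This contradicts the last inequality in (3.1).

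It remains to show that $z_T=0$ throughout the first $K$ sweeps. By (2.3),

$$\sum_{k=1}^K\sum_p\big|(w_p^k)^2-(w_p^{k-1})^2\big|\le4\sum_{k=1}^K\|d^k\|\le4\sqrt{\frac K{2(1-\delta)}}<\frac T4.$$

Hence some $w_p$ never exceeds $1/2$. Consider the variables $u_l,y_l,z_l$ for $l\ge p$ and $w_l$ for $l>p$. When they all vanish and $w_p\le1/2$, the corresponding partial derivatives of $\Phi$ are nonpositive. The projections in (1.2) send nonpositive entries to zero. By induction, these variables, including $z_T$, stay at zero. ∎

**3.2. Prescribed weights.** In this subsection the order is cyclic, $L_i^k=1$, and $\omega_i^k=\omega_k\in[0,1]$. The proof of the first theorem is in Appendix A.

**Theorem 3.2** (two blocks). *For every sequence $(\omega_k)$ and every $K\ge1$, some standard two-block instance satisfies $G\ge cK^{-4/7}$ on $\mathcal H_K$.*

We use the following construction. Given $0\le t_1<t_2<\cdots\to\infty$ and numbers $m_k$, interpolate the data $(t_k,m_k)$ piecewise linearly, with a constant continuation to the left of $t_1$. The primitive of this interpolant that vanishes at $0$ is the *steering function* through $(t_k,m_k)$. It is convex when $(m_k)$ is nondecreasing.

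**Theorem 3.3** (three blocks). *For every sequence $(\omega_k)$ and every $K\ge1$, some standard three-block instance satisfies $G\ge1/(240\sqrt S)$ on $\mathcal H_K$, with $S=K$. If the weights are nondecreasing, one may take $S=1+\sum_{k=2}^K(1-\omega_k)$.*

*Proof.* Put $\mu=1/2$ in the general case and $\mu=0$ in the nondecreasing case. Let $v=1/(4\sqrt S)$, and let block $i$ be $(y_i,u_i)\in[0,Kv]\times[0,1]$. Define $\phi$ by $\phi(0)=0$ and $\phi'(t)=\min\{1,\max\{0,1+t\}\}$. Set

$$g_1=y_3-y_2,\qquad g_2=y_1-y_3-v,\qquad g_3=y_2-y_1,$$

$$f=\frac1{10}\sum_iu_i\phi(g_i)-\mu\sum_{i<l}y_iy_l.$$

Since $g_i$ does not involve block $i$, Assumption 2 holds with $L=1$ and $M=2$.

Put $a_1=v$ and $a_k=(1-\omega_k)v$ for $k\ge2$. On its domain, let $r_i=W_i(y_i)$, where $W_i$ is the steering function through

$$\big(kv,\ \mu(2k-3+i)v-a_k\big).$$

It is convex because $a_{k+1}-a_k\le2\mu v$.

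We claim that $y_i^k=kv$ and $u_i^k=0$ for $k\le K$. Inductively, $g_i=0$ when block $i$ is visited, so $u_i$ stays at zero. The partial derivative in $y_i$ is $-\mu(2k-3+i)v$, and $kv-\hat y_i^k=a_k$. Thus $kv$ satisfies the optimality condition of (1.2), proving the claim.

If $\mu=1/2$, then $|W_i'(y)-y|\le2v$. If $\mu=0$, then $W_i\ge-v(a_1+\sum_{k<K}a_k)$. In both cases $W_i(y)\ge\mu y^2-2Sv^2$ on $[0,Kv]$. Hence $F\ge-3/20-6Sv^2\ge-1$, while $F(0)=0$, so the instance is standard.

Finally, $g_1+g_2+g_3=-v$ everywhere. At each point of $\mathcal H_K$, some $g_i\le-v/3$, and raising $u_i$ to $1$ gains at least $v/60$. ∎

*Remark 3.1.* For $\omega_k=(k-1)/(k+2)$ we have $S=O(\log K)$, so reaching gap $\varepsilon$ can take $\exp(\Omega(\varepsilon^{-2}))$ sweeps. By (2.2), $F$ decreases strictly along this run, so the safeguard of [14] never acts.

**3.3. Shorter steps and the symmetric order.** Now let $L_i^k=\Lambda\ge1$ and $\omega_i^k=1-\gamma\in[0,1]$ be constant, and put $S=\Lambda(1+K\gamma)$. For $g>0$, consider $F(y)=-gy$ on $[0,\,1+2gK^2/S]$. Each of the first $K$ steps has length at most $(g/\Lambda)\min\{K,1/\gamma\}\le2gK/S$. Therefore

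$$G=g\ \text{ on }\mathcal H_K,\qquad F(0)-\inf F=g+2g^2K^2/S.\tag{3.2}$$

It follows that shorter steps alone do not accelerate the cyclic order. If $S\ge K$, use (3.2) with $g=1/(2\sqrt K)$. If $S<K$, repeat the proof of Theorem 3.3 with this $S$, with $\mu=0$, and with $\Lambda a_k$ in place of $a_k$ in the steering data. Either way, $G\ge cK^{-1/2}$.

For the symmetric order, Theorem 2.4 is sharp. The proof is in Appendix A.

**Theorem 3.4.** *For all constants $\Lambda\ge1$ and $\gamma\in[0,1]$ and every $K\ge1$, some standard three-block instance satisfies $G\ge cK^{-6/11}$ on $\mathcal H_K$ under the symmetric order.*

## 4. Nonnegative matrix and tensor factorization

The least squares objectives for CP factorization and completion are polynomials that are convex in each factor. With box constraints on the factors, Assumptions 1 and 2 hold. Theorem 2.3 then applies to matrices, and Theorem 2.4 to tensors of any order.

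For matrices we can also treat Algorithm 2 of [14]. It minimizes $\frac12\|X-A_1A_2^\top\|_F^2$ over $A_1,A_2\ge0$, using the spectral norms $L_1^k=\|A_2^{k-1}\|_2^2$ and $L_2^k=\|A_1^k\|_2^2$ and the weights

$$\omega_i^k=\min\Big\{\frac{t_{k-1}-1}{t_k},\ \delta\sqrt{L_i^{k-1}/L_i^k}\Big\},\qquad t_0=1,\quad t_k=\frac{1+\sqrt{1+4t_{k-1}^2}}2.$$

A sweep that fails to decrease $F$ is repeated with zero weights. The boundedness hypotheses below are those of [14, Theorem 3.1].

**Theorem 4.1.** *Let $h=\lceil K^{1/7}\rceil$, $\delta=1-1/h$, and $\theta=(0,1)$. Suppose that the iterates have norm at most $B$ and that $L_i^k\ge L_{\min}>0$. If $m$ of the first $K+h$ sweeps are repeated, then*

$$\bar G_K=O\big(K^{-4/7}+\sqrt m/K\big),$$

*with a constant depending only on $X$, $B$, $L_{\min}$, and $R$. In particular, the rate is $O(K^{-4/7})$ if $m\le K^{6/7}$ or the safeguard is omitted.*

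*Proof.* Lemma 2.1 applies with $\tilde L_i^k=L_i^k$. Lemma 2.2 uses $M$ only on a bounded set determined by $B$ and $R$, so it applies as well. As before, $\bar e=0$, $\alpha\le2v$, and $v^2=O(h/K)$. All terms of (2.4) except $R\|\operatorname{av}q^k\|$ therefore have mean $O(h^3/K)$. For that term, write

$$q_i^k=\big(L_i^kd_i^k-L_i^{k-1}d_i^{k-1}\big)+\big(L_i^{k-1}-\omega_i^kL_i^k\big)d_i^{k-1}.$$

The first part telescopes and contributes $O(v/h)$.

We have $|L_i^k-L_i^{k-1}|=O(\|d^k\|+\|d^{k-1}\|)$ and $1-(t_{k-1}-1)/t_k\le4/k$. In a sweep that is not repeated, the coefficient in the second part is thus $O(1/h+1/k+\|d^k\|+\|d^{k-1}\|)$. By Cauchy–Schwarz, these sweeps contribute $O(v/h+v/\sqrt K+v^2)=O(K^{-4/7})$.

Over the repeated sweeps, (2.3) gives $\sum\|d^{k-1}\|^2=O(1)$. They contribute $O(\sqrt m/K)$. ∎

## 5. Conclusions

Extrapolation improves the worst-case complexity of block coordinate descent on multiconvex problems, and the improvement depends on the order of the updates. The exact exponents are $7/4$ for two blocks, $2$ for longer cycles, and $11/6$ for symmetric sweeps with constant parameters.

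The accelerated bounds concern averaged iterates and do not cover constraints that couple the blocks. The domains in Theorems 3.2–3.4 grow with $K$. Whether those bounds hold on domains of diameter $R$, and whether adaptive weights near one can do better, remain open.

## Appendix A. Proofs of Theorems 3.2 and 3.4

Both proofs use a block whose descent direction changes before its momentum can build up. For small $\ell,\eta>0$, define

$$H_j(y)=\eta\ell^2\Big(\sqrt{1+\ell^{-2}\sin^2(y-j\ell)}-2\Big),\qquad j=0,\dots,\lceil\pi/\ell\rceil.$$

Direct calculation gives

$$H_j\ge-\eta\ell^2,\qquad|H_j'|\le\eta\ell,\qquad-\eta\ell\le H_j''\le\eta,\qquad\|H'\|\le C\eta.\tag{A.1}$$

A *well* of $H_j$ is an interval of radius $5\ell$ centered at a point of $j\ell+\pi\mathbb Z$. Outside its wells, $H_j\ge\eta\ell^2$. Within distance $t\ell$ of a center, $|H_j|\le\eta\ell^2(1+t)$.

A vector $w\ge0$ with $\|w\|_1\le1$ will enter the objective only through $\langle w,H(y)\rangle$. For every $y$, some $H_j(y)\le-\eta\ell^2/2$. Adding $1/2$ to $w_j$ shows that

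$$G\ge\eta\ell^2/4\quad\text{whenever }\|w\|_1\le1/2.\tag{A.2}$$

Below, $\eta$ is a sufficiently small absolute constant, and the constants $C$ do not depend on it.

**A.1. Proof of Theorem 3.2.** Let $\mu=\mu_0K^{-1/7}$, where $\mu_0\le1/2$ is a small absolute constant. Put $\ell=\mu^2$ and $b=\mu^4$. We first prescribe a trajectory and then construct an instance that produces it.

Define scalars by $d_0=y_0=0$ and

$$p_k=\omega_kd_{k-1},\quad d_k=\frac{p_k+b}{1+\mu\omega_{k+1}},\quad y_k=y_{k-1}+d_k,\quad\hat y_k=y_{k-1}+p_k.$$

Then $a_k:=d_k-p_k=b-\mu p_{k+1}$. Since $p_{k+1}\le(p_k+b)/(1+\mu)$, induction gives

$$0\le p_k\le b/\mu,\qquad0\le a_k\le b,\qquad b/2\le d_k\le2b/\mu\le\ell.$$

The spacings $\sigma_k=\hat y_{k+1}-\hat y_k=b+(1-\mu)p_{k+1}$ satisfy

$$b\le\sigma_k\le b/\mu,\qquad\sigma_{k+1}\le2\sigma_k,\qquad d_{k+1}\le2\sigma_k.\tag{A.3}$$

Let $w^{-1}=w^0=0$ and

$$w^k=\big[w^{k-1}+\omega_k(w^{k-1}-w^{k-2})-H(y_{k-1})\big]_+.$$

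**Claim A.1.** $\|w^k\|_1\le C\ell$ *and* $\|w^k-w^{k-1}\|_1\le Cd_k$.

*Proof.* Fix $j$, and put $\xi_k=w_j^k/\eta$ and $u_k=\xi_k-\xi_{k-1}$. Let $k_0$ be the first index at which $y_k$ lies in a given well of $H_j$. Assume that $\xi_{k_0}=u_{k_0}=0$. This holds at the first well visited, and we will verify it at the next one. Put $t_k=(y_k-y_{k_0})/\ell$.

Suppose that a nonnegative sequence satisfies $e_{k_0}=0$ and $e_k\le\omega_ke_{k-1}+Ab$. Then

$$e_k\le A(2+t_k)d_k.\tag{A.4}$$

Indeed, the induction hypothesis gives $e_k\le A[(2+t_{k-1})d_k+b-2a_k]$, and

$$b-2a_k\le2\mu d_k-b\le\mu^2d_k^2/b=(t_k-t_{k-1})d_k.$$

Let $k_1$ be the first index at which $y_k$ is past the well, so $t_{k_1}\le11$. Applying (A.4) to $[u_k]_+$ with $A=1$ gives $u_k\le13d_k$ up to $k_1$.

Between this well and the next, $u_k\le\omega_ku_{k-1}-b$ as long as $\xi_k>0$. If $u_{k-1}\le\tau d_{k-1}$ with $\tau\ge-1/2$, then $d_k^2\le4b\ell$ gives

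$$u_k\le\tau(d_k-a_k)-b\le\tau d_k-\frac b2\le\Big(\tau-\frac{d_k}{8\ell}\Big)d_k.$$

Hence $u_k\le\max\{-\frac12,\,13-(t_k-t_{k_1})/8\}\,d_k$ until $\xi_k$ vanishes. Summing shows that $\xi_k\le C\ell$ and that $\xi_k$ returns to zero while $t_k\le C$. It then stays at zero until the next well. For small $\mu_0$ that well is many steps away, so our assumption holds there too.

While $t_k\le C$, we have $|u_k|\le\omega_k|u_{k-1}|+Cb$, and (A.4) gives $|u_k|\le Cd_k$. Finally, $w_j^k$ or $w_j^{k-1}$ can be nonzero only if $y_k$ is within $C\ell$ of $j\ell+\pi\mathbb Z$. This happens for at most $C$ indices $j$. ∎

Put $\beta_k=\langle w^k,H'(\hat y_k)\rangle$. By the claim, (A.1), and (A.3),

$$|\beta_k|\le C\eta b,\qquad|\beta_{k+1}-\beta_k|\le C\eta\mu^2\sigma_k.$$

Let $V$ be the steering function through $(\hat y_k,\ \mu y_k-a_k-\beta_k)$, modified so that $V''=\mu$ to the left of $\hat y_1=0$. Since $\mu y_k-a_k=\mu\hat y_{k+1}-b$, the slope of $V'$ on $[\hat y_k,\hat y_{k+1}]$ is within $C\eta\mu^2$ of $\mu\sigma_{k+1}/\sigma_k\in[\mu^2,2\mu]$. For small $\eta$, it lies in $[\mu^2/2,3\mu]$.

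Let $W$ be the steering function through $(y_k,\ \mu y_{k-1}-a_k)$. Its data increase by $\mu(d_k-p_{k+1}+p_{k+2})\ge0$, so $W$ is convex.

Take the blocks $(w,z)$ and $y$, with $z,y\in[0,y_K]$, and set

$$f=\langle w,H(y)\rangle-\mu zy+V(y).$$

On their domains, let $r_1=W(z)$ and $r_2=0$. The function $f$ is affine in the first block. By (A.1), its curvature in $y$ lies in $[\mu^2/2-\eta\mu^2,\ 3\mu+\eta]$, and its mixed derivatives have norm at most $\mu+C\eta$. Assumption 2 therefore holds with $L=1$ and $M=2$.

Algorithm 1 produces the blocks $(w^k,y_k)$ and $y_k$ for $k\le K$. For $w$, this holds because $\|w^k\|_1\le C\ell\le1/2$, so the projection is the positive part. For $z$ and $y$, the optimality conditions are

$$-\mu y_{k-1}+a_k+W'(y_k)=0,\qquad\beta_k-\mu y_k+V'(\hat y_k)+a_k=0,$$

and these hold by construction.

On $[0,y_K]$, both $|W'(t)-\mu t|$ and $|V'(t)-\mu t|$ are at most $3b$. Since $y_K\le2Kb/\mu$,

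$$F\ge\tfrac\mu2(z-y)^2-b-6by_K\ge-\mu^4-12K\mu^7\ge-1.$$

As $F(0)=0$, the instance is standard. By (A.2), $G\ge\eta\mu^4/4=cK^{-4/7}$ on $\mathcal H_K$. ∎

**A.2. Proof of Theorem 3.4.** Let $n=\lceil C_0K^{1/11}\rceil$, with $C_0$ a large absolute constant. Then $g=n^{-6}$ and $\tau=Kn^{-11}$ are as small as needed. It suffices to obtain $G\ge cg$. Recall that $S=\Lambda(1+K\gamma)$.

*Case 1: $S\ge2K/n$.* Example (3.2) has $G=g$ and $F(0)-\inf F\le g+\tau\le1$.

In the other two cases, the coordinates $y_i\in[0,Kv]$ will follow $y_i^k=kv$ for some $v\le4n^{-5}$. Their residuals $y_i^k-\hat y_i^k$ are then $a_1=v$ and $a_k=\gamma v$ for $k\ge2$. The convex function

$$W(y)=-\Lambda\min\{y,\ v+\gamma(y-v)\}$$

satisfies $-\Lambda a_k\in\partial W(kv)$. When $S<2K/n$, it also satisfies $W\ge-Sv^2\ge-C\tau$ on $[0,Kv]$.

*Case 2: $S<2K/n$ and $\Lambda\le2n$.* Let $v=2\Lambda g$. Take the blocks $(y_1,u_1)$, $z$, and $(y_3,u_3)$, with $u_i\in[0,1]$ and $z\in[0,g]$. On these domains, set

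$$f=z(y_3-y_1)-u_1z+u_3(z-g),\qquad r_1=W(y_1),\quad r_2=0,\quad r_3=W(y_3)-gy_3.$$

We claim that $y_i^k=kv$, that $u_i^k=0$, and that $z^k$ equals $g$ for odd $k$ and $0$ for even $k$. Inductively, block 1 always sees $z=0$ and block 3 always sees $z=g$, which gives their optimality conditions. Before projection, block 2 adds $2g$ to $\hat z\ge-g$ in odd sweeps, and subtracts $2g$ from $\hat z\le2g$ in even sweeps. This proves the claim.

The instance is standard, since $F(0)=0$ and $F\ge-C\tau-2gKv-2g\ge-1$. On $\mathcal H_K$, raising $u_1$ or $u_3$ gives $G\ge\max\{z,g-z\}\ge g/2$.

*Case 3: $S<2K/n$ and $\Lambda>2n$.* Put $N=n^2$, $\ell=n^{-3}$, $v=\ell/N$, and $\lambda=1/n$. Note that $\gamma<1/N$. Take the blocks $(w,y_1)$, $y_2$, and $y_3$, and set

$$f=\langle w,H(y_2)\rangle-\lambda y_2(y_1+y_3)+V(y_2),$$

with $V$ chosen below. Define $w^k$ by the update (1.2) over $w\ge0$, along the prescribed trajectory $y_i^k=kv$.

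Let $\varphi=\eta\ell^2/\Lambda\le n^{-7}$. Block 1 sees a given well of $H_j$ for at most $11N$ sweeps. Starting from rest, the velocity of $w_j$ is therefore at most $11N\varphi$. Outside the wells, while $w_j>0$, this velocity obeys $u_k\le(1-\gamma)u_{k-1}-\varphi$. It is nonpositive after $11N$ further sweeps, and at most $-N\varphi/2$ after $N$ more. Thus $w_j\le CN^2\varphi$, and $w_j$ returns to rest at zero within $CN$ sweeps, long before the next well. At most $C$ coordinates are nonzero at once, so $\|w^k\|_1\le Cn^{-3}\le1/2$.

Let $\beta_k=\langle w,H'(\hat y_2^k)\rangle$, where $w$ is the value seen by block 2 in sweep $k$. Then $|\beta_k|\le C\eta\lambda v$. Let $V$ be the steering function through $(\hat y_2^k,\ \lambda(2k-1)v-\beta_k)$, with $V''=\lambda$ to the left of $0$. The nodes have spacing between $v$ and $2v$, so $\lambda/2\le V''\le3\lambda$. Together with (A.1), this gives Assumption 2 with $L=1$ and $M=2$.

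Set $r_2=W$. For $i=1,3$, let $m_{i,k}\in\{(k-1)v,kv\}$ be the value of $y_2$ seen by block $i$, and set $r_i=W+W_i$, where $W_i$ is the steering function through $(kv,\lambda m_{i,k})$. These functions are convex. Block 2 always sees $y_1+y_3=(2k-1)v$, so the prescribed trajectory satisfies all the optimality conditions.

On $[0,Kv]$, both $|V'(y)-2\lambda y|$ and $|W_i'(y)-\lambda y|$ are at most $C\lambda v$. Therefore

$$F\ge\tfrac\lambda2\sum_{i=1,3}(y_i-y_2)^2-\ell^2-C\tau-C\lambda Kv^2\ge-1,$$

and $F(0)=0$. The instance is standard, and (A.2) gives $G\ge\eta g/4$ on $\mathcal H_K$. ∎
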